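# An Arbitrarily Small Bias Makes MIMIC Lose Exponentially Many Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimation-of-distribution algorithm (EDA) can store many more solutions in its model than fit into a population. Doerr and Krejca showed experimentally that the bivariate EDA MIMIC does so on EqualBlocksOneMax (EBOM), a function with $2^{n/2}$ optima, and they proved that univariate models cannot. We ask whether this success survives a small bias in the initial model.

We prove that it does not, for all population sizes $\lambda\ge n^6$. If the two bits of each block start with biases whose sizes differ by an arbitrarily small constant, MIMIC still optimizes EBOM in $O(\sqrt n)$ iterations. However, its model then samples one fixed optimum with constant probability. If the biases have equal size, or if the path is built by mutual information instead of conditional entropy, exponentially many optima are retained. The collapse also occurs from the usual uniform start once a single mild linear constraint is added to EBOM.

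## 1 Introduction

When a problem has many optima, a user of an evolutionary algorithm often wants to see more than one of them. *Estimation-of-distribution algorithms* (EDAs) are attractive for this purpose, since they return a probability distribution. For this distribution to be informative, the class of models must be able to express the set of optima, and the algorithm must actually arrive at such a model.

Doerr and Krejca [1] study both requirements on EqualBlocksOneMax (EBOM), which counts the blocks of two bits whose values agree. They prove that a univariate model that samples optima with inverse-polynomial probability is concentrated on a Hamming ball of logarithmic radius. In their experiments, *mutual-information-maximizing input clustering* (MIMIC; [2]) builds a model that spreads over the optima almost ideally. They take this as a sign that bivariate EDAs capture the optima of the functions that they can optimize.

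Lehre and Nguyen [3] report a further success of MIMIC, on a deceptive function. The survey by Doerr and Neumann [4] points out that both findings rest on experiments. Yu et al. [5] give a population-sizing model for entropy-based structure learning, in which errors are due to sampling noise. Coffin and Smith [6] exhibit failures of linkage learning on parity functions, where low-order statistics carry no signal. We know of no proof that MIMIC misses dependencies that its model can express and that are clearly visible in its population.

The experiments of [1] have a special feature: by symmetry, all bits start with the same entropy, and selection favors neither value of any bit. We ask **whether MIMIC still finds exponentially many optima when this symmetry is slightly broken**, say, by a warm start or by a side constraint. One may expect that a small bias in the input leads to a small bias among the optima.

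We show that the response is discontinuous. Start all odd positions with frequency $p$ and all even positions with frequency $p'$, for constants $p,p'\in(0,1)$. If $p'\in\{p,1-p\}$, then MIMIC retains exponentially many optima (Theorem 2). For every other pair, such as $(0.501,0.5)$, its model collapses to a single optimum (Theorem 1). Larger populations do not help, but a change to one line of the algorithm does (Theorem 2). Last, the unmodified algorithm with its uniform start collapses on EBOM with one linear constraint (Theorem 3). Hence the general expectation of [1] does not hold for MIMIC.

Section 2 contains the definitions, Section 3 the results, and Section 4 the proofs. We conclude in Section 5.

### 1.1 Types of Structure Learning

Chow and Liu [7] fit a tree by maximizing the total mutual information of its edges, and Baluja and Davies [8] use such trees in an EDA. MIMIC fits a path. Finding the best path is NP-hard [9], and MIMIC greedily appends the position of least conditional entropy. For complete paths, minimizing the total conditional entropy is the same as maximizing the total mutual information. For a greedy step, the two criteria differ by the entropy of the candidate position. This difference is the cause of the collapse.

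## 2 Preliminaries

### 2.1 Notation

Let $n=2m$ be large. *With high probability* means with probability $1-\exp(-n^{\Omega(1)})$. Let $h(\cdot)$ be the binary entropy function, in nats. For a distribution on $\{0,1\}^n$, we write $h_i$ for the entropy of position $i$, $h(i\mid l)$ for the conditional entropy, and $I(i;l)=h_i-h(i\mid l)$. The *frequency* $p_i$ is the probability of a 1 at position $i$, and $|p_i-\frac12|$ is the *bias*.

The *log odds ratio* of two bits is $\ln\frac{\Pr[00]\Pr[11]}{\Pr[01]\Pr[10]}$. We call its absolute value their *strength*.

### 2.2 Mutual-Information-Maximizing Input Clustering (MIMIC)

We use the version of [1]. A *model* is a Markov chain along a permutation of the positions. Its initial and transition probabilities, the *entries*, lie between the *borders* $\frac1n$ and $1-\frac1n$.

In iteration $t$, MIMIC samples $\lambda$ strings from the model $P_t$ and selects the best $\mu=\lfloor\lambda/8\rfloor$, breaking ties uniformly at random. Let $S_t$ be their empirical distribution. The new path starts at a position of least entropy in $S_t$. After position $i$, it continues with an unused position $l$ that minimizes $h(l\mid i)$. The entries of $P_{t+1}$ are the conditional probabilities in $S_t$, restricted to the borders.

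If $\iota$ is the mutual information of a position $i$ with its predecessor (zero for the first position), then the greedy rule implies

$$h_l\ge h_i-\iota\qquad\text{for all positions $l$ after $i$.}\tag{1}$$

We write *MI-MIMIC* for the variant that continues with an unused position maximizing $I(i;l)$.

### 2.3 EqualBlocksOneMax (EBOM)

Block $j$ is $X_j=(x_{2j-1},x_{2j})$, and its two positions are *partners*. It is *correct* if its bits agree and *defective* otherwise. Let $D_j$ indicate a defect, let $q_j=\Pr[D_j=1]$, and let $D=\sum_jD_j$. Then $\mathrm{EBOM}=m-D$.

### 2.4 Models of MIMIC for EBOM

An edge of the path is *inner* if it joins partners and *outer* otherwise. A block is *linked* if it has an inner edge. Let $\kappa$ be the largest strength of an outer edge, and let $\kappa_t$ be this value for $P_t$.

A model is *settled* if all blocks are linked and each inner edge copies its bit with probability $1-\frac1n$. It then samples an optimum with probability $(1-\frac1n)^m\approx e^{-1/2}$. The ideal models of [1] are the settled models whose remaining entries are all $\frac12$.

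## 3 Results

Throughout, $\lambda\ge n^6$. In the first two theorems, $\delta>0$ is a constant, and $P_0$ is a univariate model with frequencies $p_i\in[\delta,1-\delta]$.

**Theorem 1.** *Assume that, in each block, the two biases differ by at least $\delta$. Let $z$ be the optimum in which each block has the value favored by its more biased bit. With high probability, for MIMIC on EBOM, there is a $t^*=\Theta(\sqrt n)$ such that, for all $t\in[t^*,n/\ln^2n]$,*

1. *the model $P_t$ is settled,*
2. *it samples $z$ with probability $\Omega(1)$, and*
3. *the expected Hamming distance of its samples to $z$ is $O(1)$.*

**Theorem 2.** *Consider on EBOM either MI-MIMIC, or MIMIC under the assumption that the two biases of each block are equal. Let $\alpha_j$ be the probability under $P_0$ of the likelier of $00$ and $11$, given that block $j$ is correct. Let $\zeta>0$ be a constant. With high probability, there is a $t^*=\Theta(\sqrt n)$ such that, for all $t\in[t^*,n/\ln^2n]$, the model $P_t$ samples an optimum with probability $\Omega(1)$ and samples no string with probability more than $e^{\zeta n}\prod_j\alpha_j$.*

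Since $\alpha_j\le1-\delta^2$, the last bound is $2^{-\Omega(n)}$ for small $\zeta$.

For the third theorem, fix a constant $\beta\in(0,1)$ and define

$$Y(x)=\sum_j(2x_{2j-1}+x_{2j}),\qquad\theta=\lceil(\tfrac32+\beta)m\rceil,\qquad f_\beta=\mathrm{EBOM}-n\cdot\max\{0,\theta-Y\}.$$

The optima of $f_\beta$ are the optima of EBOM with at least $\theta/3$ blocks equal to $11$. There are $2^{(1-O(\beta^2))m}$ of them, and MIMIC's models can represent exponentially many. Indeed, a settled model whose remaining entries produce a 1 with probability $\frac{1+\beta}2$ samples an optimum with probability $e^{-1/2}-o(1)$, and each one with probability at most $(\frac{1+\beta}2)^m$.

**Theorem 3.** *Let $\lambda\ge n^6$ be polynomial in $n$. For MIMIC on $f_\beta$, started from the uniform distribution, the conclusions of Theorem 1 hold with $z=1^n$.*

### 3.1 Discussion

Early in the run, one selection step creates mutual information $\Theta(1/n)$ between partners. Unless the block is linked, this information is discarded. A constant gap between the entropies of the partners outweighs it, so MIMIC essentially sorts the positions by entropy. The gap never closes, because selection multiplies the variances of two independent partners by almost the same factor. This is a discrete form of the constant of motion of the replicator dynamics for $2\times2$ games [10]. MIMIC thus acts like a univariate EDA and links most blocks only after their values are decided.

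The final model has a correct permutation, ideal inner entries, and the success probability $e^{-1/2}$. Of the indicators used in [1], only the central probabilities and the duplicates reveal the collapse. For polynomial $\lambda$, the time window of Theorem 1 contains the iteration $2T$ inspected there, where $T$ is the first iteration that samples an optimum.

Our theorems do not cover the population size $\lfloor12n\ln n\rfloor$ used in [1]. They concern the regime in which sampling noise cannot be blamed for a failure.

## 4 Theoretical Analyses

The main difficulty is that the path always contains at least $m-1$ outer edges, so the blocks are not independent. Moreover, the path is rebuilt from the data in each iteration. Our estimates for these edges hold for all paths simultaneously.

### 4.1 Tools

**Lemma 4.**

*(a) If two bits have strength $L$, then each joint probability is within a factor $e^L$ of the product of the marginals. If $L\le1$, their mutual information is $O(L^2)$ times the smaller entropy.*

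*(b) In a model, the strength of two positions is at most that of any edge between them on the path. If $\kappa\le1$, an unlinked block has strength $O(\kappa^2)$.*

*(c) If the outer edges at a block have strength at most $L$, then conditioning on bits outside the block changes its probabilities by a factor of at most $e^{8L}$.*

*Proof.* (a) The two likelihood ratios $\Pr[y=b\mid x=1]/\Pr[y=b\mid x=0]$, for $b\in\{0,1\}$, lie on opposite sides of 1 and have quotient $e^{\pm L}$. This gives the first claim. Hence the covariance, which equals $\Pr[01]\Pr[10](e^{\pm L}-1)$, is $O(L\operatorname{Var}x\operatorname{Var}y)$. The mutual information is at most the squared correlation, and the variance of a bit is at most its entropy.

(b) In a Markov chain $x,y,z$, the likelihood ratios of $z$ given $x$ are weighted means of those of $y$ given $x$. As the reversed chain is also Markov, the first claim follows. For the second claim, let $y$ lie between the partners $x$ and $z$. By (a), $\Pr[y\mid x]=\Pr[y](1+a)$ and $\Pr[z\mid y]=\Pr[z](1+a')$, where $a$ and $a'$ are $O(\kappa)$ and have mean zero over $y$. Thus $\Pr[z\mid x]=\Pr[z](1+O(\kappa^2))$.

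(c) Let $J_{il}$ be the log odds ratio of the edge $il$. For suitable positive functions $g_j$,

$$P(x)=\prod_jg_j(X_j)\prod_{il\text{ outer}}\exp(J_{il}x_ix_l).\tag{2}$$

A block has at most four outer edges. Changing the outside bits thus changes each of its weights, and their sum, by a factor of at most $e^{4L}$. ∎

Next, we remove the sampling noise. Rank the strings by fitness, breaking ties randomly, such that the rank of a sample of $P$ is uniform on $[0,1]$ and small ranks are good. Let $\rho$ be the $(\mu+1)$-st smallest rank among the $\lambda$ samples. Given $\rho$, the selected strings are independent samples of the distribution $Q$ obtained by conditioning $P$ on a rank below $\rho$. We have $Q=wP$, where $w\in[0,1/\rho]$ is a nondecreasing function of the fitness. It equals $1/\rho$ above some threshold and $0$ below it. Bernstein's inequality gives the following.

**Lemma 5.** *With high probability, in each of the first $n$ iterations, $\rho=\frac18+o(1)$, and each event $E$ that depends on at most two positions satisfies*

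$$|S(E)-Q(E)|\le n^{-2.9}\sqrt{Q(E)}+n^{-5.8}.$$

From now on, we assume this outcome. The relative error is $O(n^{-1.9})$ if $Q(E)=\Omega(n^{-2})$, and it is $o(1)$ if $Q(E)=\Omega(n^{-4})$.

The next lemma describes selection under weak dependence. Its proof combines the extraction of fair coins from a sum [12] with a comparison argument in the style of Dobrushin [11].

**Lemma 6.** *Fix $\varphi\colon\{0,1\}^2\to\mathbb Z^d$ such that the differences of its values generate $\mathbb Z^d$, and let $V=\sum_j\varphi(X_j)$. Let $P$ be a model with $\kappa$ below a sufficiently small absolute constant. Let $\Lambda\in[1,n]$. Assume that each $\varphi(X_j)$ takes each value of $\varphi$ with probability $\Omega(\Lambda/n)$ and differs from $\varphi(11)$ with probability at most $\bar q$. Let $w\colon\mathbb Z^d\to[-9,9]$, and let $J$ be a set of one or two blocks.*

*(a) The function $y\mapsto\mathrm E[w(V+y)]$ has first differences $O(\Lambda^{-1/2})$ and second differences, including mixed ones, $O(1/\Lambda)$.*

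*(b) There is a random vector $V'$ such that, with $W(y)=\mathrm E[w(V'+y)]$,*

$$\mathrm E[w(V)\mid X_J]=W\Big(\sum_{j\in J}\varphi(X_j)\Big)+O\big(\kappa\bar q\Lambda^{-1/2}+2^{-n/5}\big).$$

*(c) With $g_r=\mathrm E[w(V+e_r)-w(V)]$ for the unit vectors $e_r$, and with $\eta=1/\Lambda+\kappa\bar q\Lambda^{-1/2}$,*

$$\mathrm E[w(V)\mid X_J]=\mathrm E[w(V)]+g\cdot\sum_{j\in J}\big(\varphi(X_j)-\mathrm E[\varphi(X_j)]\big)+O(\eta).$$

*Proof.* An *$r$-pinning* deletes $r\le m/2$ blocks. On each edge from a deleted to a remaining block, it fixes the deleted endpoint to a bit, chosen separately for each edge. Via (2), it defines a distribution on the remaining blocks. Let $V'$ be the sum of $\varphi$ over these blocks. Conditioning on $r$ blocks yields an $r$-pinning. As in Lemma 4(c), in every pinning, the distribution of a block given all others is within a factor 2 of its distribution under $P$.

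We prove (a) for all pinnings. Each block has at most four neighbors, so there are $m/10$ remaining blocks that are pairwise nonadjacent. Condition on all other blocks, which makes these independent, and split them into two halves.

Let $y$ be a difference of two values of $\varphi$. Each summand is, with probability $\Omega(\Lambda/n)$, a fair choice between these two values. Given that $N$ summands of a half make such a choice, the sum over this half is an independent term plus $y\cdot\mathrm{Bin}(N,\frac12)$. Shifting it by $y$ changes its distribution by at most $2/\sqrt{N+1}$ in $\ell_1$. As $N$ is binomial with mean $\Omega(\Lambda)$, this is $O(\Lambda^{-1/2})$ in expectation. By the triangle inequality, the same holds for every bounded shift. Using one half for each of two shifts gives the bound on second differences.

Let $\Gamma_r$ be the largest change of $\mathrm E[w(V'+y)]$ caused by flipping one fixed bit, over all $r$-pinnings and all $y$. Such a flip changes the probabilities of one block $k$ by factors $1+O(\kappa)$. It does not change the distribution of the others given $X_k$. Replacing the condition $X_k=\omega$ by $X_k=11$ changes the conditional expectation by at most $4\Gamma_{r+1}$, plus $O(\Lambda^{-1/2})$ if $\varphi(\omega)\ne\varphi(11)$. Therefore

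$$\Gamma_r\le\tfrac12\Gamma_{r+1}+O(\kappa\bar q\Lambda^{-1/2}).$$

Iterating up to $r=\lfloor m/2\rfloor$ and using $\Gamma_r\le18$ bounds $\Gamma_1$ and $\Gamma_2$ by the error in (b). Taking $V'$ from the pinning that deletes $J$ and fixes all bits to 1 proves (b), also with $w$ shifted by any vector.

By (a), $W$ is affine up to $O(1/\Lambda)$ on bounded sets. Averaging (b) over $X_J$, for $w$ and for its shifts by $e_r$, identifies the affine function up to $O(\eta)$. This proves (c). ∎

**Lemma 7.** *Assume that, in $S_t$, all positions $i,l$ in different blocks satisfy $I(i;l)\le h_i/10+\xi$. If both positions of block $j$ have entropy greater than $2h(q_j)+3\xi$ in $S_t$, then MIMIC links this block in $P_{t+1}$.*

*Proof.* Let $i$ be the position of the block that is chosen first. By (1), each unused $l$ outside the block has $h_l\ge0.9h_i-\xi$. Hence $h(l\mid i)\ge0.81h_i-1.9\xi>h(q_j)$. The partner of $i$ has conditional entropy at most $h(q_j)$ and is thus chosen next. ∎

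### 4.2 Early Iterations

On EBOM, the weight $w$ is a nonincreasing function of $D$. Define

$$\tau_t=\mathrm E_{P_t}[w(D)-w(D+1)],\qquad s_t=\sum_{r<t}\tau_r,\qquad\Lambda_t=ne^{-s_t}.$$

We choose a small constant $\varepsilon>0$ and then a large constant $K\ge1/\varepsilon$. In the analysis of early iterations, hidden constants depend on neither of them. Iteration $t$ is *early* if $\Lambda_t\ge K$. We maintain the following properties of $P_t$, for a constant $\gamma>0$.

- **(A1)** We have $\kappa_t\le\varepsilon$.
- **(A2)** Each block is correct with probability $\Omega(1)$, equals each of $01$ and $10$ with probability $\Omega(e^{-s_t})$, and has log odds ratio at least $-1$.
- **(A3)** We have $\sum_jq_j=O(\Lambda_t)$. For some $\bar q=O(e^{-\gamma s_t})$, all $q_j$ are at most $\bar q$, and each bit of an unlinked block is 0 with probability at most $\bar q$.

**Lemma 8.** *Let $\kappa_0=O(n^{-1/2})$, and let the iterations $0,\dots,t$ be early and satisfy (A1)–(A3). Then the following statements hold.*

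*(a) We have $\tau_t=\Theta(\Lambda_t^{-1/2})$ and $\sum_{r\le t}1/\Lambda_r=O(K^{-1/2}\min\{1,s_{t+1}\})$.*

*(b) For each state $\omega$ of block $j$,*

$$S_t(X_j=\omega)=P_t(X_j=\omega)\cdot\exp\big(-\tau_t(D_j(\omega)-q_j)+O(1/\Lambda_t)\big).$$

*(c) In $S_t$, any two positions in different blocks have strength $O(\kappa_0+\sum_{r\le t}1/\Lambda_r)=O(\Lambda_t^{-1/2})$.*

*(d) The borders alter no entry of $P_{t+1}$. Hence $P_{t+1}$ agrees with $S_t$ on each position and on each edge, and its unlinked blocks have strength $O(1/\Lambda_t)$.*

*Proof.* We use induction on $t$, omit the index $t$, and apply Lemma 6 with $V=D$.

By Lemma 6(a) for indicators of half-lines, each value of $D$ has probability $O(\Lambda^{-1/2})$. The selected mass lies at or below the threshold for $D$, and the remaining mass lies at or above it. Hence $\mathrm E_P[D]-\mathrm E_Q[D]=\Omega(\sqrt\Lambda)$. By Lemma 6(c), this difference also equals

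$$\tau\sum_jq_j(1-q_j)+O(\eta\Lambda)=O(\tau\Lambda+1+\varepsilon\sqrt\Lambda).$$

Thus $\tau=\Omega(\Lambda^{-1/2})$, and Lemma 6(a) gives the upper bound. Consequently $\sum_r1/\Lambda_r=O(\sum_r\tau_r\Lambda_r^{-1/2})$, which is both $O(\Lambda_t^{-1/2})$ and $O(K^{-1/2}s_{t+1})$. This proves (a).

Lemma 6(c) gives (b) with error $O(\eta)$. Here Lemma 5 applies because any two bits take any values with probability at least $n^{-2}$ under a model.

For (c), consider positions $i$ and $l$ in blocks $j\ne k$. Up to factors $e^{O(\eta)}$, their distribution in $S$ arises from $P$ by reweighting with $e^{-\tau D_j}$ and $e^{-\tau D_k}$. We first apply the factors of linked blocks. This yields a Markov chain along the same path with the same $J_{il}$ in (2). By Lemma 4(b), the strength of $i$ and $l$ is still at most $\kappa$.

If block $j$ is unlinked, then, given $x_i$, the partner of $i$ is 0 with probability $O(\bar q)$. Conditioning also on $x_l$ changes this by a factor $1+O(\kappa)$. So $\mathrm E[D_j\mid x_i,x_l]$ is a function of $x_i$ plus $O(\kappa\bar q)$, and likewise for block $k$. Factors that depend on only one of the two bits cancel in the odds ratio. The remaining reweighting thus changes the strength by $O(\tau\kappa\bar q+\tau^2)=O(\eta)$.

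The strength in $S$ is therefore at most $\kappa(1+O(\tau e^{-\gamma s}))+O(1/\Lambda)$. Since $\sum_r\tau_re^{-\gamma s_r}=O(1)$, this recursion proves (c). It also gives $\eta=O(1/\Lambda)$, which completes (b).

Last, each bit takes each value with probability $\Omega(e^{-s})$ in $S$. By Lemma 4(a) and (A2), the same holds conditional on any other bit. Since $e^{-s}\ge K/n$, the borders are not reached. Lemma 4(b) now gives (d). ∎

By (a), $\sqrt{\Lambda_t}$ drops by $\Theta(1)$ per iteration. Hence there are $\Theta(\sqrt n)$ early iterations if (A1)–(A3) persist. Property (A1) persists by (c).

### 4.3 The Loss of the Blocks

For later use, we allow a more general start than in Theorem 1. The frequencies are as stated there, but we only require that $\kappa_0=O(n^{-1/2})$ and that all blocks have strength $o(1)$. Complementing a block is a symmetry of the process, so we assume $z=1^n$.

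A quantity is *negligible* if it is $O(n^{-c})$ for some constant $c>0$. A model is *late* if its blocks split into sets $F$ and $G$ with the following properties.

- **(L1)** Each bit in $G$ is 0 with probability $O(1/n)$. Each outer edge with an endpoint in $G$ has strength $O(1)$.
- **(L2)** We have $|F|=O(\log n)$, and each block in $F$ has negligible defect probability. The probabilities of a 0 at the positions in $F$ are at most $\frac12-\Omega(1)$ and sum to $O(1)$.
- **(L3)** For a negligible $\xi$, all positions $i,l$ in different blocks satisfy $I(i;l)\le h_i/10+\xi$.

It is *clean* if, in addition, each block in $G$ is $00$ with probability $O(n^{-2})$.

**Lemma 9.** *All early iterations satisfy (A1)–(A3). The first model with $\Lambda_t<K$ is late and clean.*

*Proof.* We use induction on $t$. For a block, let $b$ be its expected number of zeros and $q\le b$ its defect probability. Initially, $b\le1-\delta$, and the variances of its two bits differ by a factor of at least $1+4\delta^2$.

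*Step 1: Defects become rare in every block.* By Lemma 8(b), selection turns $b$ and $q$ into

$$b-\tau q(1-b)+O(b/\Lambda)\qquad\text{and}\qquad q-\tau q(1-q)+O(q/\Lambda).$$

The next model inherits $b$. Thus $b$ never exceeds an earlier value by more than a factor $1+O(K^{-1/2})$. In particular, $q\le b\le1-\delta/2$.

Let $\Phi=\min\{b,21q\}$ and $\gamma=\delta/42$. Whichever term attains the minimum, selection multiplies $\Phi$ by at most $1-\gamma\tau+O(1/\Lambda)$.

If $b>21q$ in $S_t$, then $S_t(11)\ge S_t(00)>10q$. Both bits then have entropy at least $h(10q)>2h(q)$, and the block is linked by Lemmas 4(a) and 7. Hence a block that is unlinked in $P_{t+1}$ has $\Phi=b$ in $S_t$, and building the model never increases $\Phi$. We obtain $q\le\Phi\le2e^{-\gamma s}$ for all blocks and $b\le2e^{-\gamma s}$ for all unlinked blocks.

*Step 2: Defects do not become too rare.* Selection multiplies the probabilities of $01$ and $10$ by at least $e^{-\tau-O(1/\Lambda)}$. It raises the log odds ratio of the block by an amount in $[\tau,3\tau]$. If the block is unlinked in the next model, the log odds ratio is reset to $O(1/\Lambda)$, and the frequencies are kept.

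Every reset after the first one lowers the log odds ratio, which only increases the probabilities of $01$ and $10$. The first reset raises it by at most $\varepsilon$ and thus costs at most a factor $e^\varepsilon$. This proves (A2).

*Step 3: Rarely linked blocks keep their variance ratio.* The *load* of a block at time $t$ is the sum of $\tau_r$ over all $r\in[1,t-1]$ such that the block is linked in $P_r$. A block is *regular* while its load is at most $\varepsilon$. By Step 2, a regular block has strength at most $4\varepsilon$ in $P_t$ and in $S_t$.

For one bit of the block, let $q^0$ and $q^1$ be the defect probabilities given its two values. By Lemma 8(b), the logarithm of its variance changes by

$$-\tau(q^0+q^1-2q)+O(1/\Lambda).$$

If the block is unlinked and $t\ge1$, then $q^0+q^1=1+O(1/\Lambda)$. Hence both bits of a regular block satisfy

$$\ln\operatorname{Var}_t=\ln\operatorname{Var}_0-s_t+2\sum_{r<t}\tau_rq^{(r)}+O(\varepsilon),$$

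where $q^{(r)}$ is the defect probability in $P_r$. The sum is the same for both bits, and it is $O(1)$ by Step 1. So both variances are $\Theta(e^{-s_t})$, and they differ by a factor of at least $1+\delta^2$, also in $S_t$. Since $b\le1-\delta/2$, we also get $b=O(e^{-s_t})$.

The entropy of a bit is a continuous, strictly increasing function of its variance $v$, asymptotic to $v\ln(1/v)$ as $v\to0$. Hence the entropies of all regular bits are within a constant factor of each other. Those of two partners differ by a factor of at least $1+c$, where $c>0$ depends only on $\delta$.

*Step 4: Few regular blocks are linked.* In $S_t$, a bit $i$ of a regular block has strength at most $4\varepsilon$ with every other bit. By Lemma 4(a) and (1), all positions after $i$ in the new path have entropy at least $(1-O(\varepsilon^2))h_i$.

Thus a linked regular block starts with its bit of lower entropy. The next linked regular block on the path starts with an entropy that is larger by a factor of at least $1+c/2$. By Step 3, only $O(1)$ regular blocks are linked in $P_{t+1}$.

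The total load that blocks acquire while regular is therefore $O(s_t)$, and only $O(s_t/\varepsilon)$ blocks are irregular at time $t$. So $\sum_jq_j=O(\Lambda_t+s_te^{-\gamma s_t}/\varepsilon)=O(\Lambda_t)$, which completes (A3).

*Step 5: The end of the early iterations.* Now $e^{-s_t}=\Theta(1/n)$. Let $G$ consist of the regular blocks and $F$ of the others. Property (L1) and cleanness follow from Step 3, and (L3) follows from $\kappa\le\varepsilon$.

We have $|F|=O(\log n)$, and the defect probabilities are $O(n^{-\gamma})$. Each bit in $F$ is 0 with probability at most $(b+q)/2\le\frac12-\Omega(1)$. At most $O((k+1)/\varepsilon)$ blocks become irregular while $s\in[k,k+1)$, and each of them has $b=O(e^{-k})$ from then on. Summing over $k$ proves (L2). ∎

### 4.4 The Final Iterations

From here on, hidden constants may depend on $\varepsilon$ and $K$. We apply the next lemma only $O(1)$ times, so its constants may deteriorate with each application.

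**Lemma 10.** *The successor of a late model is late, with a set $F'\supseteq F$.*

*Proof.* By (L1) and Lemma 4(c), a block in $G$ differs from $11$ with probability $O(1/n)$, given all other bits. Setting it to $11$ never lowers $w$, so the same holds under $Q$.

Setting any block to $00$ or to $11$ also never lowers $w$, and it changes at most four factors of $P(x)$. Hence each bit takes each value with probability $\Omega(n^{-4})$ under $Q$.

By Lemma 5, all new entries for a 0 at a position in $G$ lie in $[1/n,O(1/n)]$, except possibly those conditional on a partner being 0. Let $F'$ consist of $F$ and the blocks that contain a predecessor of a position of $F$ on the new path. Then $|F'|\le3|F|$, and (L1) holds. All bits of $G$, including those added to $F'$, are 0 with probability $O(1/n)$.

Let $E$ be the event that all neighbors of $F$ in $G$ on the old path are 1 and that no block in $F$ is defective. Its complement is negligible under $P$, hence also under $Q\le9P$. Given $E$, the bits in $F$ are independent of those in $G$, and $w$ depends only on the latter. So $P$ and $Q$ agree on $F$ up to negligible total variation distance. As the bits in $G$ have negligible entropy, (L2) and (L3) hold for $S$.

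The borders change a frequency by at most $1/n$ plus the change at its predecessor, and this change is $O(1/n)$ on $G$. Hence the new model agrees with $S$ on all positions and edges up to $O(\log n/n)$.

By Lemma 7, each block in $F$ is linked or has a bit of negligible entropy. In the latter case, both of its bits are 0 with negligible probability. In both cases, its defect probability stays negligible, and (L2) holds.

Last, the path from a position $i$ to another block contains an outer edge with an endpoint in the block of $i$. The entropies of two partners differ negligibly. The data-processing inequality thus yields (L3). ∎

**Lemma 11.** *Within $O(1)$ iterations, a clean late model leads to a late model that samples an optimum with probability at least $\frac15$.*

*Proof.* Let $Z=O(1)$ be the expected number of zeros in $G$. In a clean model, all entries for a 0 in $G$ are $O(1/n)$. Couple the bits in $G$ with independent bits that always use the entry for the predecessor value 1. The expected number of differences is $O(1/n)$.

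Le Cam's inequality [13] states that a sum of independent indicators with probabilities $r_i$ is within total variation distance $\sum_ir_i^2$ of a Poisson distribution. With probability $1-o(1)$, $D$ equals the number of zeros in $G$. So $D$ is within distance $o(1)$ of $\mathrm{Poi}(Z)$.

The best eighth of $\mathrm{Poi}(Z)$ has mean at most $\max\{0,Z-\ln8\}$. To see this for $Z>\ln8$, split off an independent $\mathrm{Poi}(\ln 8)$ and condition on it being 0. By Markov's inequality, $D=O(1)$ under $Q$. Hence the expected number $Z^S$ of zeros in $G$ under $S$ satisfies

$$Z^S\le\max\{0,Z-\ln8\}+o(1).$$

For each position in $G$, consider the new entry for a 0 given the predecessor value 1. If the predecessor is in $F$, take the larger of the two entries instead. These entries are $O(1/n)$, and the borders add at most $1/n$ to each. So they sum to at most $Z^S+1+o(1)$.

If $Z^S\le\frac12$, the new model samples an optimum with probability at least $e^{-3/2}-o(1)>\frac15$.

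If $Z^S>\frac12$, then $w(1)\ge Q(D\ge1)=\Omega(1)$. By Lemma 4(c), for each position $i$ in $G$, the model $P$ samples with probability $\Omega(1/n)$ a string with $x_i=0$ and $D=1$. Thus $Q(x_i=0)=\Omega(1/n)$, whereas its block is $00$ with probability $O(n^{-2})$ under $Q$. So all new entries for a 0 in $G$ are $O(1/n)$, and the new model is clean. Its value of $Z$ is at most $Z^S+1+o(1)\le Z-1$. This case occurs only $O(1)$ times. ∎

*Proof of Theorem 1.* If a model samples an optimum with probability at least $\frac15$, then $Q$ is this model conditioned on optimality. Complementing one block is a bijection of the optima that changes probabilities by a factor of at most $n^4$. By Lemma 5, no position is constant in $S$, and no two positions in different blocks are equal or complementary throughout $S$. Only partners then have conditional entropy zero, and the next model is settled.

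By Lemmas 9 to 11, we thus reach a settled late model at a time $t^*=\Theta(\sqrt n)$, and all further models are settled. We keep its sets $F$ and $G$ fixed.

Conditional on optimality, the block values of a settled model form a Markov chain, whose entries are those of the first bits of the blocks. By Lemmas 4(b) and 5, the largest strength of an outer edge at $G$ grows by $O(n^{-1.9})$ per iteration, since the borders never increase the strength of an edge. It thus stays below a constant $L$.

Let $a_j$ be the probability that block $j$ has value 0 in this chain. At time $t^*$, it is $O(1/n)$ on $G$, and on $F$ it is within $O(\log n/n)$ of the probabilities in (L2). We show by induction that $a_j=O(1/n)$ persists on $G$.

Let $\hat a_j=(1+O(n^{-1.9}))a_j$ be the value in $S$ and $a_j'$ the next value. The difference $|a'_j-\hat a_j|$ is at most $1/n$ plus the corresponding difference at the predecessor. The latter is damped by a factor of at least 2 if $j\in G$. So all these differences are $O(\log n/n)$.

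For $j\in G$, both unrestricted entries are within a factor $e^L$ of $\hat a_j$. If $\hat a_j<e^L/n$, then $a_j'\le e^{2L}/n$. Otherwise the borders do not act, and $a_j'=(1+O(\log n/n))\hat a_j$.

Over $n/\ln^2n$ iterations, the values on $G$ thus stay $O(1/n)$, and each value on $F$ changes by $O(1/\log n)$. Hence $\sum_ja_j=O(1)$ and $\max_ja_j\le\frac12-\Omega(1)$.

The inner edges add $O(1/n)$ expected zeros per position in $G$ and $O(\log n/n)$ per position in $F$. This proves the third claim. Each entry for a block value 0 after a 1 is at most $\min\{2a_j,1-\Omega(1)\}$. Multiplying the complements of these entries and the factor $(1-\frac1n)^m$ proves the second claim. ∎

By (A2) and Lemma 4(c), an early model samples an optimum with probability $e^{-\Omega(\Lambda_t)}$. For polynomial $\lambda$, this gives $t^*-O(\sqrt{\log n})\le T\le t^*$ with probability $1-o(1)$. So $2T$ lies in the time window of the theorem.

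### 4.5 Equal Biases and Mutual Information

*Proof of Theorem 2.* We show by induction that all blocks are linked from iteration 1 on. Assume that this holds up to an early iteration $t$. By Lemma 8(b), the ratio $\Pr[00]/\Pr[11]$ of each block is within a factor $e^{O(K^{-1/2})}$ of its initial value, and $01$ and $10$ have probability $\Theta(e^{-s_t})$. Hence (A1)–(A3) hold with $\gamma=1$.

Let $\sigma=\min\{1,s_{t+1}\}$. In $S_t$, partners have log odds ratio at least $s_{t+1}$ and thus mutual information $\Omega(\sigma^2)$. By Lemma 8(c) with $\kappa_0=0$, all other pairs have strength $O(K^{-1/2}\sigma)$ and mutual information $O(\sigma^2/K)$. So MI-MIMIC links all blocks.

Now consider MIMIC with equal biases. The variances of two partners differ by

$$\big|(\Pr[01]-\Pr[10])(\Pr[11]-\Pr[00])\big|,$$

and one of the factors is initially zero. By Lemmas 5 and 6(b), iteration $r$ changes the ratios $\Pr[01]/\Pr[10]$ and $\Pr[00]/\Pr[11]$ by factors $1+O(\kappa_r\tau_re^{-s_r}+n^{-1.9})$. Summing over $r\le t$ shows that the entropies of partners differ by $O(K^{-1/2}\sigma^2)$.

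Let $i$ be the position of a block that is chosen first. Its partner has conditional entropy $h_i-\Omega(\sigma^2)$. By (1), all other unused positions have conditional entropy at least $h_i-O(\sigma^2/K)$. So the block is linked.

After the early iterations, we maintain that all blocks are linked, that $\kappa=O(K^{-1/2})$, that $00$ and $11$ have probability $\Omega(1)$, and that $01$ and $10$ have probability $\Theta(1/n)$. Apply Lemma 6(b) with $\Lambda=1$ and $\bar q=O(1/n)$. The function $W$ is nonincreasing, and averaging gives $W(0)=1+O(1/n)$.

Selection thus changes the probabilities of $00$ and $11$, and the strengths between blocks, by $O(1/n)$. It multiplies the probabilities of $01$ and $10$ by at most $1+O(1/n)$. Partners determine each other up to an error probability $O(1/n)$, so both algorithms link them, MIMIC by Lemma 7.

The borders act only on inner edges. Since outer edges damp their effect, they change each frequency by $O(1/n)$. They raise the probability of $01$ or $10$ to at most $1/n$, or by a factor $1+O(1/n)$, and they keep it at $\Omega(1/n)$. The invariants therefore persist for $n/\ln^2n$ iterations.

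Each block is correct with probability $1-O(1/n)$ given the preceding ones, so optima have probability $\Omega(1)$. By Lemma 4(c), each string has probability at most $\prod_je^{O(K^{-1/2})}\alpha_j$. We choose $K$ large in terms of $\zeta$. ∎

### 4.6 A Linear Constraint

*Proof of Theorem 3.* We show that satisfying the constraint produces a start as in Section 4.3 and that the constraint is irrelevant afterward.

Let $V=(Y,D)$, and let $Y_j$ be the contribution of block $j$ to $Y$. In a model with small $\kappa$, at least every second edge damps differences by a factor of at least 2. Revealing the bits along the path thus gives martingales with bounded increments for $Y$ and $D$. Hence both have variance $O(n)$. By Azuma's inequality, $|Y-\mathrm E[Y]|<n^{0.6}/2$ with high probability.

*Reaching the constraint.* While $\mathrm E[Y]<\theta+n^{0.6}$, we maintain that all block states have probability $\Omega(1)$, that $\kappa=O(n^{-1/2})$, and that all blocks have strength $o(1)$. The borders then do not act. Lemma 6 applies to $V$ with $\Lambda=n$, $\bar q=1$, and $\eta=O(1/n)$. For selection, it yields $g=(\sigma,-\tau)$, where $\sigma$ and $\tau$ are nonnegative and $O(n^{-1/2})$.

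Let $C$ be the sum over $j$ of the covariance matrices of $(Y_j,D_j)$. The eigenvalues of $C/n$ are $\Theta(1)$. Summing Lemma 6(c) over the blocks gives, for every $w$ as in that lemma,

$$\mathrm E\big[(V-\mathrm E[V])\,w(V)\big]=Cg+O(1).\tag{3}$$

This is an approximate form of Stein's identity [14]. Let $V^*=(V-\mathrm E[V])/\sqrt n$. Applying (3) to sines and cosines shows that the characteristic function $\chi$ of $V^*$ satisfies $\nabla\chi(y)=-(C/n)\,y\,\chi(y)+o(1)$, uniformly on bounded sets. So $V^*$ is asymptotically Gaussian with covariance $C/n$.

Up to boundary mass $o(1)$, selection conditions $V^*$ on a half-plane or a quadrant of probability $\frac18$. In any subsequential Gaussian limit, integration by parts shows that the centroid of this region is nonzero: it is the covariance matrix times a nonzero vector of boundary masses. As $V^*$ has bounded variance, $\|\mathrm E_Q[V]-\mathrm E_P[V]\|=\Omega(\sqrt n)$. By (3), $\sigma+\tau=\Omega(n^{-1/2})$.

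While $\mathrm E[Y]\le\theta-n^{0.6}$, the selection threshold is the fitness of a string that violates the constraint. Then $w(Y,D)-w(Y,D+1)$ is nonzero at only two points. By Lemma 6(a) for indicators of quadrants, each point has probability $O(1/n)$. So $\tau=O(1/n)$, and (3) shows that $\mathrm E[Y]$ grows by $\Omega(\sqrt n)$ per iteration.

While $|\mathrm E[Y]-\theta|<n^{0.6}$, all frequencies are at least $\frac12+\Omega(1)$, by the description below. Hence $\operatorname{Cov}(Y_j,D_j)=-\Omega(1)$, and (3) again shows growth by $\Omega(\sqrt n)$. The two stages last $O(\sqrt n)$ and $O(n^{0.1})$ iterations, so the sum of all $\tau$ is $o(1)$.

We verify the invariants using Lemmas 4 and 6(c). In each iteration, $\kappa$ grows by $O(1/n+\kappa/\sqrt n)$. The strength of a block grows by $O(\tau+1/n)$ or is reset to $O(\kappa^2)$. Let $a$ be the sum of all $\sigma$ so far. Then the logits $\ln\frac{p_i}{1-p_i}$ are $2a+o(1)$ at odd positions and $a+o(1)$ at even positions. As $\mathrm E[Y]\le(\frac32+\beta+o(1))m$, the value $a$ is bounded. In the second stage, it tends to a positive constant that depends only on $\beta$.

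The first model with $\mathrm E[Y]\ge\theta+n^{0.6}$ is therefore a start as in Section 4.3, with $z=1^n$ and some constant $\delta>0$.

*Staying feasible.* Consider a run on EBOM from this model. Its first iteration changes $\mathrm E[Y]$ by $O(\sqrt n)$.

In a later early iteration, let $u$ and $v$ be the probabilities of a 0 at the two bits of an unlinked regular block. By Lemma 8(b), $u$ is multiplied by

$$1-\tau(1-u)(1-2v)+O(1/\Lambda),$$

and symmetrically for $v$. The iterations in which the block is linked contribute a total factor of at most $e^{O(\varepsilon)}$. By induction, $u$ and $v$ stay below $\frac12$.

An unlinked regular block thus lowers $\mathrm E[Y]$ by at most $O(e^{-s}/\Lambda)=O(1/n)$ per iteration. The other $O(\log n)$ blocks lower it by $O(\tau)$ each. The total loss is $O(\sqrt n)$, so samples of early models satisfy the constraint with high probability.

In all later models up to iteration $n/\ln^2n$, each block in $G$ is $11$ with probability $1-O(1/n)$ given all other bits. Hence $Y=3m-o(n)$ with high probability.

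Since $\lambda$ is polynomial, with high probability no sample of this run violates the constraint. The run then coincides with the run on $f_\beta$, and the proof of Theorem 1 applies. ∎

## 5 Conclusion

We asked whether the ability of MIMIC to represent exponentially many optima of EBOM is stable. For population sizes of at least $n^6$, we proved that

- an arbitrarily small constant difference between the biases of partners makes the model collapse to one optimum,
- a single linear constraint has the same effect from the uniform start, and
- equal biases, or a path built by mutual information, preserve exponentially many optima of EBOM.

In the cases of collapse, MIMIC optimizes quickly, its model class is expressive enough, and the dependencies are visible in its population. The optima are lost through the greedy rule alone.

It remains open how fast the difference of the biases may tend to zero, and whether the collapse also occurs for populations of order $n\log n$. It would also be interesting to know how much diversity genetic drift restores long after the time window considered here.
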